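# Convex Optimization with Privacy for Many Protected Attributes at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature differential privacy protects a designated part of each record and lets the rest leak. Mahloujifar, Guo, Suh and Chaudhuri showed that noisy SGD attains its $(\epsilon,\delta)$ form with excess empirical risk $\tilde O(\tau R\sqrt d/(\epsilon n))$. Here $\tau$ is the Lipschitz constant of the private part of a convex loss, and the model lies in a $d$-dimensional domain of radius $R$.

We show that one model can satisfy *pure* feature privacy for $m$ arbitrary, overlapping features *simultaneously*. If each feature hides at most $k$ values, the excess risk is at most $\tau R\sqrt{7\ln(mk)/(\epsilon n)}$ in every dimension. The dimension-free bounds available from earlier work grow polynomially in $m$. More generally, for any features and any individual privacy budgets, we determine the minimax risk up to a universal constant in terms of one growth parameter $\Gamma$, provided $4\le\Gamma\le n$. For a masking form of the definition we also find the exact leading constant. The results cover convex and strongly convex losses and need no smoothness. Our mechanism is not computationally efficient.

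## 1. Introduction

Differential privacy (DP) hides an entire record, which is often more than an application needs. Feature DP [1] fixes a map $\Psi$, allows $\Psi(x)$ to leak, and protects what remains of the record $x$. The main optimization result of [1] is a variant of DP-SGD whose noise scales only with the private part of the loss.

Someone must choose $\Psi$, however, and a wrong choice can remove the protection altogether. This limitation is pointed out in [1]. Consider a medical record with $m$ yes/no answers. One patient wants to hide a diagnosis, another a prescription, and the curator does not know who wants what. The curator would like a model that is private with respect to *every* map $\Psi_j$ that deletes one answer.

The known route for a general loss merges all answers into one private attribute with $2^m$ values. Dimension-free methods then need a number of records proportional to $\sqrt m$, even with $\delta>0$ [2]. With $\delta=0$, any method that merges the attributes needs a number proportional to $m$. We show that $\ln m$ suffices, with $\delta=0$. The loss may depend on the attributes in any way, so flipping a single answer may change the gradient completely.

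**Our contributions:**

1. We give a mechanism that satisfies pure feature DP for a whole family of features, each with its own budget (Theorem 1). Its excess risk is at most $\tau R\sqrt{7\Gamma/n}$ for convex losses and $7\tau^2\Gamma/(2\lambda n)$ for $\lambda$-strongly convex losses (Theorem 2). With equal budgets, $\Gamma\le\ln(mk)/\epsilon$.

2. We prove matching lower bounds for every family of features and budgets with $4\le\Gamma\le n$ (Theorem 3).

3. With equal budgets, the factor $7$ improves to $1+o(1)$ as the number of alternatives to a record grows. Under the insertion/deletion definition of [1], the resulting convex bound is asymptotically within a factor $\sqrt2$ of optimal. Under the masking definition, its leading constant is exactly optimal when $m=k^{o(1)}$. This includes the case of a single feature.

## 2. Related Work

- **Feature DP and label DP:** Our starting point is [1, Theorems 5 and 6]. For one private attribute with $k$ values and a $G$-Lipschitz loss, Ghazi et al. [3] obtained dimension-free bounds polynomial in $k$. Chua et al. [4] obtained the optimal dependence $\sqrt k$ in the local model. The closest work is by Ghazi et al. [2]. They prove the upper bound $\tilde O\big(GR(\ln k\,\ln(1/\delta))^{1/4}/\sqrt{\epsilon n}\big)$ for $\delta>0$, and the lower bound $\Omega\big(GR\min\{1,\sqrt{\ln k/(\epsilon n)}\}\big)$ for small $\delta$. They also treat smooth strongly convex losses. Our lower bounds adapt their grouped selection instance.

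- **Partial DP:** Protecting each attribute separately was studied by Ghazi, Kumar, Manurangsi and Steinke [5]. They obtain error logarithmic in $m$ for histograms, with a nearly matching lower bound. Their gains for other workloads rely on structure, such as queries that involve few attributes. We obtain the logarithmic dependence for all convex Lipschitz losses and all bounded queries.

- **Metric DP:** Metric privacy [6] and Blowfish privacy [7] let the protection vary between pairs of records. Mechanisms for linear queries under such policies appear in [8]. Our theorems cover every metric on a finite record space.

- **Query release with pure DP:** Under ordinary pure DP, square-root rates were obtained by Nikolov [9] for Euclidean error and by Fitzsimons [10] for maximum error. Zou [11] gave an efficient mechanism based on input smoothing. These rates depend on the logarithm of the size of the whole universe. Ours depend on the size of a single neighborhood.

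- **Posterior sampling and the information bottleneck:** Our mechanism is an exponential mechanism [12]. Privacy of posterior sampling through Lipschitz, tempered or contaminated likelihoods is studied in [13, 14, 15]. We choose the base measure by solving a form of the information bottleneck problem [16], and use Lindsay's optimality condition for mixture likelihoods [17]. Mir [18] observed that rate–distortion optimizers are exponential mechanisms. Inequality (2) below is a form of entropic independence [19], and the link between the bottleneck and strong data processing appears in [20]. We prove everything we need from this circle of ideas.

## 3. Preliminaries

**Notations:** A dataset $S$ is a multiset of $n$ records from $\mathcal X$, and $P_S$ is its empirical distribution. Distributions on a finite set are row vectors and functions are column vectors, so $p\phi=\sum_xp(x)\phi(x)$. A *feature* is a map $\Psi$ defined on $\mathcal X$, and its *fibers* are the sets $\Psi^{-1}(u)$. We write $U\approx_{\epsilon,\delta}V$ if $\Pr[U\in\mathcal T]\le e^\epsilon\Pr[V\in\mathcal T]+\delta$ for all events $\mathcal T$, and likewise with $U$ and $V$ exchanged. We omit $\delta$ when it is zero.

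**Definition 1 (Feature DP [1]).** A mechanism $M$ is $(\epsilon,\delta)$-$\mathrm{DP}^\Psi_r$ (*replacement*) if
$$M(S\cup\{x\})\approx_{\epsilon,\delta}M(S\cup\{x'\})\quad\text{whenever }\Psi(x)=\Psi(x').$$
It is $(\epsilon,\delta)$-$\mathrm{DP}^\Psi_i$ (*insertion/deletion*) if there is a simulator such that
$$M(S\cup\{x\})\approx_{\epsilon,\delta}\mathrm{sim}(S,\Psi(x))\quad\text{for all }S\text{ and }x.$$

Passing through the simulator shows that $(\epsilon,\delta)$-$\mathrm{DP}^\Psi_i$ implies $(2\epsilon,(1+e^\epsilon)\delta)$-$\mathrm{DP}^\Psi_r$ [1, Proposition 1].

The simulator in Definition 1 need not be private with respect to the remaining records. Our mechanism meets a stronger requirement.

**Definition 2 (Masking).** To *mask* a record $x$ is to replace it by $\Psi(x)$. A mechanism is $\epsilon$-$\mathrm{DP}^\Psi_{\rm mask}$ if it extends to inputs with any number of masked records, in such a way that $M(S)\approx_\epsilon M(S')$ whenever $S'$ results from masking one more record of $S$.

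This implies $\epsilon$-$\mathrm{DP}^\Psi_i$, with the extension as the simulator. For constant $\Psi$, it is ordinary add/remove DP with a public number of slots.

## 4. Feature Differential Privacy for Many Features

Fix features $\Psi_1,\dots,\Psi_m$ and budgets $\epsilon_1,\dots,\epsilon_m>0$.

**Definition 3 (Simultaneous feature DP).** A mechanism is *simultaneously private* under replacement, insertion/deletion or masking if, for every $j$, it satisfies that notion for $\Psi_j$ with parameter $\epsilon_j$.

Call two distinct records *adjacent* if they share a fiber of some $\Psi_j$. Let $\Psi_0(x)$ be the connected component of $x$ in the resulting graph. This is the information that every one of the features reveals. For $m=1$ it is equivalent to $\Psi_1(x)$. We assume that all components are finite, although $\mathcal X$ may be infinite.

**Definition 4 (Growth).** Put $\rho(x,x)=0$. For $x\ne x'$ put $\rho(x,x')=\min\{\epsilon_j:\Psi_j(x)=\Psi_j(x')\}$, where $\min\emptyset=\infty$. Define
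$$B(x,r)=\{x':\rho(x,x')\le r\},\qquad \Gamma=\sup_{x\in\mathcal X,\ r>0}\frac{\ln|B(x,r)|}{r}.$$

We assume $0<\Gamma<\infty$. If all budgets equal $\epsilon$ and the largest fiber has $k$ elements, then
$$\Gamma=\frac{\ln N}{\epsilon},\qquad\text{where }N=\max_x|B(x,\epsilon)|\text{ satisfies }k\le N\le mk.$$

**Examples:** Suppose $\Psi_j$ deletes attribute $j$ of a table, and that attribute takes $k_j$ values. Then
$$\Gamma=\max_j\frac1{\epsilon_j}\ln\Big(1+\sum_{i:\,\epsilon_i\le\epsilon_j}(k_i-1)\Big).$$
For images, $\Psi_j$ may erase a window at the $j$-th of $m$ positions. Protecting all positions then adds at most $\ln m$ to $\ln N$. Finally, a metric on a finite record space is expressed by one feature for each pair of records. That feature identifies only the pair, and its budget is their distance.

**What is protected:** Each feature receives the full guarantee of [1], including its bound on attribute inference. Changing several attributes of one record costs the sum of their replacement parameters. As with a single feature, nothing prevents an attribute from being inferred from other attributes that are correlated with it.

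## 5. Optimization with Many Protected Features

Let $\mathcal W\subset\mathbb R^d$ be compact and convex, with $\|w\|\le R$ for $w\in\mathcal W$. As in [1], we split the loss:
$$\ell(w,x)=\ell_{\rm pub}(w,\Psi_0(x))+\ell_{\rm priv}(w,x).$$
We assume that $\ell(\cdot,x)$ is convex and $\ell_{\rm priv}(\cdot,x)$ is $\tau$-Lipschitz on an open convex neighborhood of $\mathcal W$. Here $\tau,R>0$. No bound on $\ell_{\rm pub}$ is required, and $\ell_{\rm pub}=0$ is allowed. Write
$$F_S(w)=\frac1n\sum_{x\in S}\ell(w,x),\qquad F_S^*=\min_{w\in\mathcal W}F_S(w).$$

The *profile* of $S$ is the multiset of values $\Psi_0(x)$ for $x\in S$. Our privacy notions only compare inputs with the same profile, so we design the mechanism for one profile at a time. Fix a profile, and let

- $\mathcal D$ be the finite set of datasets with this profile,
- $\mathcal Z$ be the union of the components that occur in it, and
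- $\mathcal P$ be the convex hull of $\{P_S:S\in\mathcal D\}$.

We use one of two parameter settings. In the second, $L=\ln N+\ln\ln N$.

| Setting | $a$ | $\gamma$ | $\Lambda$ |
|---|---|---|---|
| Arbitrary budgets | $4\Gamma$ | $1/(5\Gamma)$ | $7\Gamma$ |
| Equal budgets, $N\ge3$ | $L/\epsilon$ | $\epsilon/(L+6)$ | $(1+2/\ln N)^2(L+6)/\epsilon$ |

In the second setting, $\Lambda=(1+o(1))\Gamma$ as $N\to\infty$.

**Challenge 1 – The universe is exponentially large:** We will select a distribution on $\mathcal Z$ by its log-likelihood. With $m$ binary attributes, the log-likelihood of a record can range over an interval of length $m$ or more. Privacy, however, depends only on its variation between adjacent records. A little smoothing makes that variation logarithmic, and the smoothing can be inverted at small cost.

For $x\ne x'$ in $\mathcal Z$ let $A(x,x')=e^{-a\rho(x,x')}$, and let $A(x,x)=0$. Let $c$ be the largest row sum of $A$. Define
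$$(\mathcal L\phi)(x)=\sum_{x'}A(x,x')\big(\phi(x)-\phi(x')\big),\qquad K=(I+\mathcal L)^{-1}.$$
The *score* of $p\in\mathcal P$ is the function $h_p=K\ln(pK)$, where the logarithm is taken entrywise.

**Proposition 1 (Smoothing).** *In both settings:*

1. *$K$ is a stochastic matrix, and $pK$ is strictly positive on $\mathcal Z$ for every $p\in\mathcal P$.*
2. *Every $g:\mathcal Z\to\mathbb R^d$ satisfies $\max_x\|(K^{-1}g)(x)\|\le(1+2c)\max_x\|g(x)\|$. Moreover, $(1+2c)^2/\gamma<\Lambda$.*
3. *If $p\in\mathcal P$ and $x,x'\in\mathcal Z$ satisfy $\Psi_j(x)=\Psi_j(x')$, then $\gamma|h_p(x)-h_p(x')|\le\epsilon_j$.*

**Challenge 2 – There are too many candidates for a union bound:** The usual analysis of the exponential mechanism pays for the logarithm of the number of candidates. This would bring back a polynomial in $m$. We instead optimize the candidates and their weights against a prior on datasets.

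A *codebook* is a finite list of triples $(\nu_\omega,p_\omega,w_\omega)\in(0,\infty)\times\mathcal P\times\mathcal W$. On input $S$, it selects an index with probability
$$\Pr[\omega\mid S]\ \propto\ \nu_\omega\exp\Big(\gamma\sum_{x\in S}h_{p_\omega}(x)\Big).\tag{1}$$

**Proposition 2 (Posterior concentration).** *Let $\beta=\gamma n$ and $Q_S=P_SK$. For every distribution $\pi$ on $\mathcal D$, there are finitely many pairs $(\nu_\omega,p_\omega)$ with the following property. Draw $S\sim\pi$, draw $\omega$ by (1), and put $q_\omega=p_\omega K$. Then for every $\omega$ and every $\phi:\mathcal Z\to\mathbb R$,*
$$\mathbb E\big[e^{\beta Q_S\phi}\,\big|\,\omega\big]\le\big(q_\omega e^\phi\big)^\beta,\tag{2}$$
$$\mathbb E[Q_S\mid\omega]=q_\omega,\qquad \operatorname{Var}(Q_S\phi\mid\omega)\le\frac1\beta\operatorname{Var}_{q_\omega}(\phi).\tag{3}$$

Thus, given $\omega$, the smoothed dataset is at least as concentrated as an average of $\beta$ independent draws from $q_\omega$. The sizes of $\mathcal Z$ and of the codebook play no role.

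To remove the prior, we use a minimax argument. It produces a finitely supported distribution $\Pi$ on codebooks that works for every dataset in $\mathcal D$. The distribution $\Pi$ depends on the loss, but it depends on the data only through the profile.

> **Algorithm 1: Selection by Smoothed Likelihood**
>
> **Require:** Dataset $S$, parameters $a$ and $\gamma$, and a codebook distribution $\Pi$ for each profile.
>
> 1. From the profile of $S$, determine $\mathcal Z$, $K$ and $\Pi$.
> 2. Draw a codebook $(\nu_\omega,p_\omega,w_\omega)_\omega$ from $\Pi$.
> 3. Draw $\omega$ according to (1).
> 4. **Return** $w_\omega$.

**Privacy analysis:** Privacy holds however the codebooks are chosen.

**Theorem 1 (Privacy).** *Algorithm 1 is simultaneously private under masking, and hence under insertion/deletion. With $\gamma/2$ in place of $\gamma$, it is also simultaneously private under replacement.*

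**Utility analysis:** The following is our main result.

**Theorem 2 (Excess empirical risk).** *There is a choice of $\Pi$ such that, for every dataset $S$ of size $n$, the output $w$ of Algorithm 1 satisfies*
$$\mathbb E[F_S(w)]-F_S^*\le\tau R\sqrt{\frac\Lambda n}.\tag{4}$$
*If $\ell$ is $\lambda$-strongly convex, there is a choice of $\Pi$ such that, for every such $S$,*
$$\mathbb E[F_S(w)]-F_S^*\le\frac{\tau^2\Lambda}{2\lambda n}.\tag{5}$$
*With $\gamma/2$ in place of $\gamma$, the same bounds hold with $2\Lambda$ in place of $\Lambda$.*

**Optimality:** Take any features and budgets on a finite set $\mathcal Y$, and attach a public index to each record. That is, let $\mathcal X=[n]\times\mathcal Y$ with the features $(i,y)\mapsto(i,\Psi_j(y))$. This does not change $\Gamma$, $N$ or $k$.

For a given privacy notion, let $\Lambda^*$ be the infimum of the values of $\Lambda$ for which simultaneously private mechanisms can achieve (4) for all dimensions, domains and losses as above. The next theorem also holds when $\Lambda^*$ is defined through (5).

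**Theorem 3 (Minimax risk).**

*(a) If $4\le\Gamma\le n$, then $\Gamma/700\le\Lambda^*\le14\Gamma$ under each of the three notions.*

*(b) Suppose the budgets are equal, $N\to\infty$, $\Gamma\to\infty$ and $\Gamma/n\to0$. Then $\Lambda^*/\Gamma$ obeys the following bounds.*

| Notion | Lower bound | Upper bound |
|---|---|---|
| Replacement | $1-o(1)$ | $2+o(1)$ |
| Insertion/deletion | $1/2-o(1)$ | $1+o(1)$ |
| Masking, with $m=k^{o(1)}$ | $1-o(1)$ | $1+o(1)$ |

*The first two rows remain valid for $(\epsilon,\delta)$-privacy with $\delta\le\epsilon/N$.*

**Case Study: Logistic Regression:** Let a record consist of $m$ bits: a vector $v\in\{0,1\}^{m-1}$ and a label $y\in\{\pm1\}$. Let $\varphi$ be any map into the unit ball of $\mathbb R^d$, such as a normalized frozen network. Consider the loss
$$\ell(w,(v,y))=\ln\big(1+e^{-y\langle w,\varphi(v)\rangle}\big),$$
and let $\Psi_j$ delete the $j$-th bit. Then we may take $\tau=1$, and $N=m+1$. Theorems 1 and 2 protect every bit with parameter $\epsilon$, at excess risk at most
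$$R\sqrt{\frac{7\ln(m+1)}{\epsilon n}}.$$

**Comparison with earlier bounds:** The table lists the guarantees for protecting each of $m\ge2$ binary attributes, for a general $1$-Lipschitz convex loss on the unit ball. The earlier algorithms are applied to the merged attribute, so they also protect the bits jointly.

| Method | Privacy | Excess risk |
|---|---|---|
| Mahloujifar et al. [1] | $(\epsilon,\delta)$ | $\tilde O\big(\sqrt d/(\epsilon n)\big)$ |
| Ghazi et al. [2] | $(\epsilon,\delta)$ | $\tilde O\big((m\ln(1/\delta))^{1/4}/\sqrt{\epsilon n}\big)$ |
| Theorem 2 | $(\epsilon,0)$ | $O\big(\sqrt{\ln m/(\epsilon n)}\big)$ |

In general, Theorem 2 gives a smaller risk than [1] once $d\gtrsim\epsilon n\ln N$. In lower dimension the algorithm of [1] can be preferable, if $\delta>0$ is acceptable.

The same construction answers linear queries.

**Corollary 1.** *Let $\Phi$ be a finite set of functions from $\mathcal X$ to $[-1,1]$. There is a mechanism, simultaneously private under masking, that outputs a distribution $p$ such that for every $S$,*
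$$\mathbb E\max_{\phi\in\Phi}|P_S\phi-p\phi|\le\sqrt{\frac{2\Lambda\ln(2|\Phi|)}{n}}.$$

For a single constant feature, this recovers the rate of [10]. For $t$-way conjunctions of $m$ separately protected bits, it gives maximum error $O(\sqrt t\,\ln m/\sqrt{\epsilon n})$. Ghazi et al. [5, Section 4.2] proved $O(t^{3/4}\sqrt{\ln m/(\epsilon n)})$ for an averaged error under concentrated DP, and asked for a bound on the maximum error. Corollary 1 supplies one that is at most a factor $O(\sqrt{\ln m})$ larger.

## 6. Discussion and Conclusion

A curator need not commit to one division of the record into public and private parts. For a fixed Lipschitz constant, protecting $m$ candidate divisions changes $\ln k$ to at most $\ln(mk)$ in the optimal dimension-free risk. With unequal budgets, the risk is governed by $\Gamma$.

The main limitation is computational. We prove that a good codebook distribution exists, but the argument ranges over all datasets with a given profile and gives no efficient procedure. We also require finite components, so continuous private attributes must be discretized.

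Two statistical questions remain. Under the two notions of Definition 1, our asymptotic bounds on $\Lambda^*$ differ by a factor of two. Also, when $\ln(1/\delta)$ is much smaller than $\ln N$, the bound of [2] for one feature can be smaller than our pure bound. We do not know whether that saving extends to many features.

## Appendix: Proofs

### Proof of Proposition 1

*Part 1.* Let $D$ be the diagonal matrix of row sums of $A$, so that $\mathcal L=D-A$. The matrix $H=A+cI-D$ is nonnegative, and all its rows sum to $c$. Since $I+\mathcal L=(1+c)I-H$, the inverse exists and equals
$$K=\sum_{t\ge0}\frac{H^t}{(1+c)^{t+1}}.$$
Hence $K$ is nonnegative and its rows sum to one. Also, $K(x,x')>0$ whenever $x$ and $x'$ lie in the same component. Every $p\in\mathcal P$ gives positive mass to every component of $\mathcal Z$, so $pK>0$.

*Part 2.* The norm bound follows from $K^{-1}=I+\mathcal L$ and the triangle inequality.

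In the first setting, fix $x$ and list its adjacent records as $x_2,x_3,\dots$ in nondecreasing order of $\rho(x,\cdot)$. The set $B(x,\rho(x,x_t))$ has at least $t$ elements, so
$$a\rho(x,x_t)=4\Gamma\rho(x,x_t)\ge4\ln t.\tag{6}$$
Thus $c\le\sum_{t\ge2}t^{-4}<0.083$, and $(1+2c)^2/\gamma<6.8\,\Gamma<\Lambda$.

In the second setting, $c\le(N-1)e^{-L}<1/\ln N$. This again gives $(1+2c)^2/\gamma<\Lambda$.

*Part 3.* Put $q=pK$. Then $q(I+\mathcal L)=p$, and $\mathcal L$ is symmetric, so
$$(1+D(x,x))\,q(x)=p(x)+\sum_{x'}A(x,x')q(x').$$
It follows that $(1+c)q(x)\ge A(x,x')q(x')$ for all $x,x'$. Exchanging $x$ and $x'$ and using $\ln(1+c)\le c$, we obtain for adjacent records
$$|\ln q(x)-\ln q(x')|\le a\rho(x,x')+c.\tag{7}$$

The identity $K=I-K\mathcal L$ gives $h_p=\ln q-K\mathcal L\ln q$. Since $K$ is stochastic, (7) yields
$$\|h_p-\ln q\|_\infty\le\|\mathcal L\ln q\|_\infty\le\eta,\qquad \eta:=\max_x\sum_{x'\text{ adjacent to }x}e^{-a\rho(x,x')}\big(a\rho(x,x')+c\big).$$
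Now let $x\ne x'$ share a fiber of $\Psi_j$. Then $\rho(x,x')\le\epsilon_j$, so
$$|h_p(x)-h_p(x')|\le a\epsilon_j+c+2\eta.\tag{8}$$

In the first setting, use (6) and the fact that $ue^{-u}$ decreases for $u\ge1$. This gives
$$\eta\le\sum_{t\ge2}\frac{4\ln t}{t^4}+c^2<0.29.$$
Hence $c+2\eta<0.67<\ln2$. Moreover, $\ln 2\le\Gamma\epsilon_j$ because $|B(x,\epsilon_j)|\ge2$. The right side of (8) is therefore at most $5\Gamma\epsilon_j=\epsilon_j/\gamma$.

In the second setting, $\eta\le c(L+c)$. We have $c<1/\ln3<0.92$ and
$$cL\le1+\frac{\ln\ln N}{\ln N}\le1+\frac1e.$$
The right side of (8) is at most $L+c+2cL+2c^2<L+6=\epsilon/\gamma$. ∎

### Proof of Proposition 2

For a probability vector $q$ on $\mathcal Z$, define
$$f_q(S)=\prod_{z\in\mathcal Z}q(z)^{\beta Q_S(z)}.$$
We regard $f_q$ as a vector indexed by the support of $\pi$. All exponents are positive by Proposition 1. Therefore $q\mapsto f_q$ is continuous on the closed simplex, and $f_q=0$ if $q$ has a zero entry.

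The convex hull of the vectors $f_q$ is compact. The function $J(f)=\mathbb E_{S\sim\pi}\ln f(S)$ is upper semicontinuous on this hull, and it is finite at $f_q$ for uniform $q$. It therefore has a maximizer $f^*$, whose entries are positive. Write $f^*$ as a finite convex combination
$$f^*=\sum_\omega\nu_\omega f_{q_\omega},\qquad\nu_\omega>0.$$

For any $q$, the right derivative of $t\mapsto J((1-t)f^*+tf_q)$ at zero is nonpositive. That is,
$$\mathbb E_{S\sim\pi}\frac{f_q(S)}{f^*(S)}\le1.\tag{9}$$
The $\nu$-weighted average of the left side over $q=q_\omega$ equals one. So (9) is an equality at each $q_\omega$. In particular, each $q_\omega$ is strictly positive.

Given $S$, draw $\omega$ with probability $\nu_\omega f_{q_\omega}(S)/f^*(S)$. By the equality in (9), the marginal probability of $\omega$ is $\nu_\omega$. The posterior is therefore
$$\Pr[S\mid\omega]=\pi(S)\frac{f_{q_\omega}(S)}{f^*(S)}.$$

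Fix $\omega$ and $\phi$, and let $q(z)=q_\omega(z)e^{\phi(z)}/(q_\omega e^\phi)$. Then
$$f_q(S)=f_{q_\omega}(S)\,\frac{e^{\beta Q_S\phi}}{(q_\omega e^\phi)^\beta}.$$
Substituting this into (9) gives (2).

By (2), the smooth function
$$\psi(t)=\beta\ln\big(q_\omega e^{t\phi}\big)-\ln\mathbb E\big[e^{t\beta Q_S\phi}\,\big|\,\omega\big]$$
is nonnegative on $\mathbb R$. It vanishes at zero, so
$$0=\psi'(0)=\beta q_\omega\phi-\beta\,\mathbb E[Q_S\phi\mid\omega],$$
$$0\le\psi''(0)=\beta\operatorname{Var}_{q_\omega}(\phi)-\beta^2\operatorname{Var}(Q_S\phi\mid\omega).$$
Since $\phi$ is arbitrary, this proves (3).

It remains to check that the selection rule has the required form. Put $p_\omega=\mathbb E[P_S\mid\omega]\in\mathcal P$. By (3), $q_\omega=p_\omega K$. Consequently,
$$\ln f_{q_\omega}(S)=\beta P_SK\ln(p_\omega K)=\gamma\sum_{x\in S}h_{p_\omega}(x).$$
Thus the rule used above is exactly (1). ∎

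### Proof of Theorem 1

Fix $j$. Each fiber of $\Psi_j$ lies in one component, so masking records with $\Psi_j$ leaves the profile known. In particular, it does not affect $\Pi$. Condition on the codebook. To a masked record with value $u$, assign the score
$$h_{p_\omega}(u)=\max_{x:\,\Psi_j(x)=u}h_{p_\omega}(x).$$
This extends (1) to inputs with any number of masked records.

By part 3 of Proposition 1, masking one more record multiplies each unnormalized weight in (1) by a factor in $[1,e^{\epsilon_j}]$. The sum of the weights is multiplied by a factor in the same interval. Each probability therefore changes by a factor in $[e^{-\epsilon_j},e^{\epsilon_j}]$. Returning $w_\omega$ and averaging over the codebook preserve these inequalities. Hence the algorithm is $\epsilon_j$-$\mathrm{DP}^{\Psi_j}_{\rm mask}$.

With $\gamma/2$, the masking parameter is $\epsilon_j/2$. Masking $x$ and then unmasking it as $x'$ gives replacement privacy with parameter $\epsilon_j$. ∎

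### Proof of Theorem 2

We first show that concentration of linear statistics suffices for optimization.

**Lemma 1.** *Let $S$ be a random element of $\mathcal D$, and let $V>0$. Suppose that*
$$\mathbb E\|P_Sg-\mathbb EP_Sg\|^2\le V$$
*for every fixed $g:\mathcal Z\to\mathbb R^d$ with $\max_x\|g(x)\|\le\tau$. Then*
$$\min_{w\in\mathcal W}\mathbb E[F_S(w)]-\mathbb E[F_S^*]\le R\sqrt V.$$
*If $\ell$ is $\lambda$-strongly convex, the left side is also at most $V/(2\lambda)$.*

*Proof.* We may assume that both parts of the loss are differentiable. To see this, convolve them in $w$ with a smooth probability density supported on a small ball. On a smaller neighborhood of $\mathcal W$, this preserves the decomposition, convexity, strong convexity and the Lipschitz bound. As the ball shrinks, the finitely many losses converge uniformly on $\mathcal W$. The quantity to be bounded therefore converges too.

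Suppose first that $\ell$ is $\lambda$-strongly convex. Let $\bar w$ minimize $\bar F=\mathbb EF_S$ over $\mathcal W$, and put
$$\xi_S=\nabla F_S(\bar w)-\nabla\bar F(\bar w).$$
The public part of $F_S$ is the same for all $S\in\mathcal D$. Hence $\xi_S=P_Sg-\mathbb EP_Sg$ for the fixed function $g(x)=\nabla\ell_{\rm priv}(\bar w,x)$, and so $\mathbb E\|\xi_S\|^2\le V$.

Optimality of $\bar w$ gives $\langle\nabla\bar F(\bar w),w-\bar w\rangle\ge0$ for all $w\in\mathcal W$. By strong convexity,
$$F_S(w)-F_S(\bar w)\ge\langle\xi_S,w-\bar w\rangle+\frac\lambda2\|w-\bar w\|^2\ge-\frac{\|\xi_S\|^2}{2\lambda}.$$
Minimizing over $w$ and taking expectations gives the bound $V/(2\lambda)$.

For a convex loss, add $\frac\lambda2\|w\|^2$ to the public part. On $\mathcal W$, this term lies between $0$ and $\lambda R^2/2$. The quantity to be bounded is therefore at most $V/(2\lambda)+\lambda R^2/2$. Choose $\lambda=\sqrt V/R$. ∎

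*A codebook for each prior.* Fix a distribution $\pi$ on $\mathcal D$, and take the pairs $(\nu_\omega,p_\omega)$ from Proposition 2. Let $g$ satisfy $\max_x\|g(x)\|\le\tau$, and put $\tilde g=K^{-1}g$. Then $P_Sg=Q_S\tilde g$. Apply (3) to each coordinate of $\tilde g$ and sum. With part 2 of Proposition 1, this gives for every $\omega$
$$\mathbb E\Big[\big\|P_Sg-\mathbb E[P_Sg\mid\omega]\big\|^2\,\Big|\,\omega\Big]\le\frac1\beta\sum_zq_\omega(z)\|\tilde g(z)\|^2\le\frac{(1+2c)^2\tau^2}{\gamma n}=:V.$$
The same part of Proposition 1 shows that $V<\tau^2\Lambda/n$.

Let $w_\omega$ minimize $\mathbb E[F_S(w)\mid\omega]$ over $\mathcal W$. Apply Lemma 1 to the posterior given $\omega$, and then average over $\omega$. The resulting codebook has $\pi$-average excess risk at most $U_0$, where $U_0=R\sqrt V$ in the convex case and $U_0=V/(2\lambda)$ in the strongly convex case. Let $U$ be the right side of (4) or (5), respectively. Then $U_0<U$.

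*Removing the prior.* Each codebook has a risk vector in $\mathbb R^{\mathcal D}$, whose coordinate $S$ is its expected excess risk on input $S$. Let $\mathcal C$ be the convex hull of all these vectors.

Suppose that $\mathcal C$ is disjoint from the open convex set $\mathcal O=(-\infty,U)^{\mathcal D}$. By the separating hyperplane theorem, there is a nonzero vector $\pi$ with
$$\langle\pi,v\rangle\ge\langle\pi,v'\rangle\qquad\text{for all }v\in\mathcal C,\ v'\in\mathcal O.$$
Since $\mathcal O$ is unbounded below in each coordinate, $\pi$ is nonnegative. Normalize it to a probability vector. Then every codebook has $\pi$-average excess risk at least $U$, which contradicts the previous step.

Hence some finite convex combination of risk vectors lies in $\mathcal O$. Its coefficients define the required distribution $\Pi$.

Finally, the proof of Proposition 2 works for every $\gamma>0$. Halving $\gamma$ doubles $V$, which gives the last assertion. ∎

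### Proof of Theorem 3

The upper bounds follow from Theorems 1 and 2, using the first parameter setting for (a) and the second for (b). For the lower bounds we adapt the construction of [2].

*The instance.* Choose a set $\mathcal B\subseteq\mathcal Y$ and an integer $1\le s\le n$. Split the first $bs$ indices into $b=\lfloor n/s\rfloor$ groups of size $s$. Let $e_{t,y}$, for $t\in[b]$ and $y\in\mathcal B$, be an orthonormal basis of $\mathbb R^{b|\mathcal B|}$. Define $g(i,y)=\tau e_{t,y}$ if $i$ is in group $t$ and $y\in\mathcal B$, and $g(i,y)=0$ otherwise. Set
$$\ell_{\rm priv}(w,x)=-\langle w,g(x)\rangle.$$

Draw $Y_1,\dots,Y_b$ independently and uniformly from $\mathcal B$. The dataset $S$ contains $(i,Y_t)$ for each index $i$ in group $t$. The leftover indices receive a fixed value. Then
$$G:=P_Sg=\frac{\tau s}{n}\sum_te_{t,Y_t},\qquad\|G\|^2=\frac{\tau^2s^2b}{n^2}.$$

*From guessing to risk.* Let $w$ be the output of a mechanism. Suppose that, for each $t$, no function of $w$ guesses $Y_t$ with probability greater than $\theta<1$. Then
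$$\mathbb E\sum_y\Pr[Y_t=y\mid w]^2\le\mathbb E\max_y\Pr[Y_t=y\mid w]\le\theta.$$
By orthogonality, $\hat G=\mathbb E[G\mid w]$ satisfies $\mathbb E\|\hat G\|^2\le\theta\|G\|^2$.

For the convex case, let $\ell_{\rm pub}=0$ and let $\mathcal W$ be the ball of radius $R$. The expected excess risk is
$$R\|G\|-\mathbb E\langle w,\hat G\rangle\ge(1-\sqrt\theta)R\|G\|.$$
For the strongly convex case, let $\ell_{\rm pub}=\frac\lambda2\|w\|^2$ and let $\mathcal W$ be the ball of radius $\tau/\lambda$. This ball contains the minimizer $G/\lambda$. The expected excess risk is
$$\frac{\mathbb E\|\lambda w-G\|^2}{2\lambda}\ge\frac{\mathbb E\|G-\hat G\|^2}{2\lambda}\ge\frac{(1-\theta)\|G\|^2}{2\lambda}.$$
Note that $1-\theta\ge(1-\sqrt\theta)^2$. If the guessing bound holds for all private mechanisms, then in both cases
$$\Lambda^*\ge(1-\sqrt\theta)^2\,s\cdot\frac{bs}{n}.\tag{10}$$

*From privacy to guessing.* Fix $t$ and condition on the values of the other groups. Let $\mu_y$ be the output distribution when $Y_t=y$. Suppose there is a distribution $\mu$ such that
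$$\mu_y(\mathcal T)\le e^{sr}\big(\mu(\mathcal T)+\zeta\big)\qquad\text{for all }y\in\mathcal B\text{ and all events }\mathcal T.\tag{11}$$
A guessing rule partitions the outputs into events $\mathcal T_y$. Averaging (11) over $y$ with $\mathcal T=\mathcal T_y$ shows that we may take
$$\theta=e^{sr}\big(1/|\mathcal B|+\zeta\big).$$

One way to obtain (11) is through a center $y_0$. Suppose that replacing $(i,y_0)$ by $(i,y)$ is $(r,\delta')$-private for all $i$ and all $y\in\mathcal B$. Making $s$ such replacements gives (11) with $\mu=\mu_{y_0}$ and $\zeta=\delta'/(e^r-1)$.

*Part (a).* Since $\mathcal Y$ is finite, some $\mathcal B=B(y_0,r_0)$ attains the supremum in Definition 4. Thus $\ln|\mathcal B|=\Gamma r_0$ and $|\mathcal B|\ge2$. Each of the three notions implies replacement privacy with doubled budgets, so (11) holds with $r=2r_0$ and $\zeta=0$.

Take $s=\lfloor\Gamma/4\rfloor\ge\Gamma/8$. Then $\theta\le|\mathcal B|^{-1/2}\le2^{-1/2}$ and $bs/n\ge1/2$. By (10),
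$$\Lambda^*\ge(1-2^{-1/4})^2\,\frac\Gamma{16}>\frac\Gamma{700}.$$

*Part (b), first two rows.* Take $\mathcal B=B(y_0,\epsilon)$ of size $N$. Under replacement, use $(r,\delta')=(\epsilon,\delta)$. Under insertion/deletion, use $(r,\delta')=(2\epsilon,(1+e^\epsilon)\delta)$. In both cases
$$\zeta=\frac{\delta}{e^\epsilon-1}\le\frac1N.$$
Take $s=\lfloor(\ln N-\ln\ln N)/r\rfloor$. Then $\theta\le2/\ln N\to0$. Since $\Gamma\to\infty$, we have $s=(1-o(1))\ln N/r$. Since $\Gamma/n\to0$, we have $bs/n\to1$. Thus (10) gives $\Lambda^*\ge(1-o(1))\Gamma\epsilon/r$, as claimed.

*Part (b), last row.* Let $\mathcal B$ be a fiber of size $k$. Masking all $s$ records of group $t$ with the corresponding feature produces an input that does not depend on $Y_t$. Let $\mu$ be the output distribution on this input. Then (11) holds with $r=\epsilon$ and $\zeta=0$.

Because $k\le N\le mk$ and $m=k^{o(1)}$, we have $\ln k=(1-o(1))\ln N$. Take $s=\lfloor(\ln k-\ln\ln k)/\epsilon\rfloor$. Then $\theta\le1/\ln k\to0$, and (10) gives $\Lambda^*\ge(1-o(1))\Gamma$. ∎

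### Proof of Corollary 1

Let Algorithm 1 return $p_\omega$ in place of $w_\omega$. The proof of Theorem 1 is unchanged.

Fix a prior $\pi$ and take the pairs from Proposition 2. For $\phi\in\Phi$, the function $\tilde\phi=K^{-1}\phi$ is bounded in absolute value by $1+2c$. It also satisfies $(P_S-p_\omega)\phi=(Q_S-q_\omega)\tilde\phi$. Apply (2) to $t\tilde\phi/\beta$, and then apply Hoeffding's lemma under $q_\omega$. For all real $t$, this gives
$$\mathbb E\big[e^{t(P_S-p_\omega)\phi}\,\big|\,\omega\big]\le\exp\Big(\frac{t^2(1+2c)^2}{2\beta}\Big).$$
The standard bound on the maximum of $2|\Phi|$ sub-Gaussian variables yields
$$\mathbb E\max_{\phi\in\Phi}|(P_S-p_\omega)\phi|\le(1+2c)\sqrt{\frac{2\ln(2|\Phi|)}{\gamma n}}<\sqrt{\frac{2\Lambda\ln(2|\Phi|)}{n}}.$$
The separation argument in the proof of Theorem 2, applied to this error, gives one distribution $\Pi$ for which the bound holds on every $S\in\mathcal D$. ∎
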